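# Minimizing UCB Is Enough: Local Bayesian Optimization without an Exploration Acquisition Function

Claude

*Autonomous unpublished manuscript*

## Abstract

MinUCB, the local Bayesian optimization method of Fan, Wang, Ng and Hu, alternates between optimizing an exploration acquisition function and moving to the minimizer of the upper confidence bound (UCB). We ask whether the first step is needed. We show that it can be replaced by a single evaluation at a random perturbation of the UCB minimizer, and that the guarantee then improves. For a Gaussian process sample with the RBF kernel in dimension $d$, the squared gradient norm after $n$ noisy evaluations is $\tilde O(d^2n^{-2/3})$. The bound for MinUCB is $\tilde O(d^{7/3}n^{-1/3})$, and the best later exponent is $1/2$. The exponent also improves for Matérn kernels. The proof rests on two facts: the cubed posterior standard deviations at the UCB minimizers have a small sum, and perturbed designs satisfy a Harnack inequality. We then add a randomized warm-up and obtain $\tilde O(d^2/n)$ for the RBF kernel once $n$ exceeds $d^6$, up to logarithms. No convexity or gradient dominance is assumed, and no algorithm can improve this rate by more than logarithmic factors.

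## 1 Introduction

Bayesian optimization (BO) minimizes an expensive, noisy function with the help of a Gaussian process (GP) surrogate. Its global guarantees deteriorate exponentially with the dimension. Local methods avoid this cost by seeking only a local solution [1–5].

These methods share a two-stage loop. An exploration acquisition function selects a batch that is informative about the current neighborhood, and an exploitation rule then moves the iterate. GIBO [2] explores by reducing the posterior variance of the gradient, and moves by gradient descent. Fan et al. [1] proposed moving to the minimizer of the UCB $\mu+\beta\sigma$ instead. Their MinUCB keeps the exploration of GIBO, and their LA-MinUCB replaces it with a nested look-ahead problem. Their convergence proof compares the UCB step with a gradient step, so it inherits the growing batches and the $n^{-1/3}$ rate of GIBO.

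Unlike a gradient step, the UCB step takes into account how much is known at each point. This suggests two questions.

1) Does a method that minimizes the UCB need an exploration acquisition function at all?

2) If none is used, how far is the method from the best possible rate?

Minimizing the UCB penalizes uncertainty, so one might expect it to stop learning. It can indeed stop if the function is evaluated exactly at the minimizer. We show that a random perturbation of the query, drawn without regard to the data, removes the problem. Our contributions are as follows.

- We bound the gradient at UCB minimizers without a descent lemma and without the maximum information gain.
- We propose Jit-MinUCB, which uses one perturbed evaluation per iteration and any fixed $\beta>0$. Its rate is $n^{-2/3}$ for the RBF kernel and $n^{-2(\nu-1)/(3\nu)}$ for the Matérn-$\nu$ kernel, with polynomial dependence on $d$.
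- We propose Bridge-MinUCB, which adds a warm-up and attains $\tilde O(d^2/n)$ for the RBF kernel. We also give a matching lower bound.

## 2 Literature Review

Wu et al. [4] gave the first rates for GIBO. For noisy GP samples they bound the squared gradient norm by $\tilde O(d^{4/3}n^{-1/3})$, treating the smoothness constant and the range of $f$ as constants. Fan et al. [1] track the growth of the smoothness constant and state $\tilde O(d^{7/3}n^{-1/3})$ for MinUCB. Both results cover the RBF and Matérn-$5/2$ kernels.

The strongest results we know for local BO are those of von Rohr, Vernade and Fiedler [5], who study a fixed function in the reproducing kernel Hilbert space (RKHS). For the RBF kernel they obtain $\tilde O(d^{3/2}\gamma_nn^{-1/2})$, where the information gain $\gamma_n$ is bounded by $O(\log^{d+1}n)$. Assuming gradient dominance, they obtain local regret $\tilde O(d^2\gamma_n/n)$.

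In zeroth-order optimization, Akhavan et al. [6] prove the rate $(d^2/n)^{(s-1)/(2s-1)}$ for nonconvex $s$-Hölder functions. This exponent is always below $1/2$. Arjevani et al. [7] reach the exponent $2/3$ using stochastic gradients and Hessian-vector products. The results [5–7] are worst-case statements, whereas ours hold under the GP prior, as in [1].

Several of our ingredients have precedents.

- Random perturbations make greedy play succeed in linear contextual bandits [8]. Random exploration of the whole domain has been analyzed in global BO [9, 10].
- Perturbing at a random scale to exploit smoothness goes back to Polyak and Tsybakov [11].
- Bect et al. [12] use supermartingales to prove consistency of sequential GP designs.
- Our operator concentration step is the method of [13, 14].
- The warm-up draws on homotopy from a random instance [15], Brownian interpolation of Gaussian disorder [16], and trapping a minimizer inside a region [17].

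## 3 Preliminaries

### 3.1 Bayesian Optimization

We minimize $f\sim GP(0,k)$ over a convex compact set $\mathbb X\subset\mathbb R^d$. An evaluation at $z$ returns $f(z)+\varepsilon$, with independent noise $\varepsilon\sim\mathcal N(0,\sigma^2)$ and $\sigma>0$. As in the exploration step of [1], $z$ may be any point of $\mathbb R^d$. We measure stationarity by
$$G(x)=\min_{w\in N_{\mathbb X}(x)}|\nabla f(x)+w|,$$
where $N_{\mathbb X}$ is the normal cone. At interior points $G(x)=|\nabla f(x)|$. The closed Euclidean ball is denoted by $B(c,r)$, and ties in minimization are broken measurably.

**Assumption 1.** The kernel is the RBF kernel $e^{-|x-x'|^2/2}$, or the Matérn kernel with smoothness $\nu>1$, unit variance and unit lengthscale.

The sample paths are then $C^1$, and $k(x,x')=\mathbb E\,e^{i\omega\cdot(x-x')}$ for a rotation invariant random vector $\omega$. Its coordinate $\omega_1$ is standard normal for the RBF kernel, and Student with $2\nu$ degrees of freedom for the Matérn kernel.

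The budget is $n\ge8$, and $\ell=\lceil\log n\rceil$. Constants $C$ depend only on $\sigma$ and $\nu$. In our results, $\tilde O$ hides such a constant and a fixed power of $\log n$; the tenth power suffices in Theorems 1 and 2. **Nothing hidden depends on $d$.**

Dudley's entropy bound [18], with covering numbers at most $(1+C\operatorname{diam}(\mathbb X)/\epsilon)^d$, gives
$$\Delta:=\mathbb E\max_{\mathbb X}f=-\mathbb E\min_{\mathbb X}f\le C\sqrt{d\log(2+\operatorname{diam}\mathbb X)}.\tag{1}$$

### 3.2 Gaussian process and its derivatives

Let $\mu_t,k_t,\sigma_t$ be the posterior mean, covariance and standard deviation after evaluations at $z_1,\dots,z_t$. The UCB is $U_t=\mu_t+\beta\sigma_t$. Let $\mathcal H$ be the RKHS of $k$ on $\mathbb R^d$, put $\phi(x)=k(x,\cdot)$, and define
$$A_t=\sum_{i\le t}\phi(z_i)\otimes\phi(z_i),\qquad\langle a,b\rangle_t=\langle a,(I+\sigma^{-2}A_t)^{-1}b\rangle .$$
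The usual posterior formulas, which remain valid for adaptive designs, read
$$k_t(x,x')=\langle\phi(x),\phi(x')\rangle_t,\qquad\operatorname{Var}_t(\partial_vf(x))=\|\partial_v\phi(x)\|_t^2 .$$
We have $\|a\|_t\le\|a\|$, $\sigma_t>0$ and $|\partial_v\sigma_t(x)|\le\|\partial_v\phi(x)\|_t$. By duality,
$$\sigma_t(x)=\sup\{g(x):\ \|g\|^2+\sigma^{-2}\langle g,A_tg\rangle\le1\}.\tag{2}$$

## 4 The relationship between minimizing UCB and gradient uncertainty

This section outlines the mechanism, and Section 6 makes it precise.

At an interior minimizer $x_t$ of $U_t$ we have $\nabla\mu_t=-\beta\nabla\sigma_t$. Hence
$$\mathbb E\big[|\nabla f(x_t)|^2\mid\text{data}\big]\le(d+\beta^2)\max_{|v|=1}\operatorname{Var}_t(\partial_vf(x_t)).$$
A UCB minimizer is therefore nearly stationary as soon as its gradient is well determined. An iterate of gradient descent has no such property.

Next, put $s=\sigma_t(x_t)$. One evaluation at $x_t$ lowers $s$ by an amount of order $s^3$ and leaves the posterior mean unchanged on average. So $\min U_t$ falls by order $\beta s^3$ in expectation. Its total expected fall is at most $\beta+\Delta$. The typical value of $s^2$ is thus at most of order $n^{-2/3}$, however much of the domain remains unexplored.

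It remains to pass from the variance of the value to the variance of the gradient. This is impossible for an arbitrary design.

**Proposition 1.** *Start at an interior point $x_0$ and always evaluate exactly at the current UCB minimizer. There is $c>0$, depending only on $\sigma$, such that with probability at least $c$ the iterate never moves. Moreover $\mathbb E\,G(x_t)^2\ge cd$ for all $t$.*

If every query is perturbed, however, the design has nearly the same law as a slight translate of itself. The kernel is translation invariant, so $\sigma_t$ cannot be small at a point unless it is small nearby. A difference formula then controls the gradient.

## 5 Local Bayesian Optimization through Minimizing UCB with Jitter

Set
$$(p,h)=\Big(\ell,\frac1{8\ell}\Big)\ \text{(RBF)},\qquad(p,h)=\big(\lceil\nu\rceil,n^{-1/(3\nu)}\big)\ \text{(Matérn)},\qquad r=\frac h{\sqrt{8d\ell}}.$$
A *jitter* is a random vector $\xi=qhu/\sqrt d$, where $q$ is uniform on $\{1,\dots,p\}$ and $u\sim\mathcal N(0,I_d)$ is independent of $q$. Each jitter is drawn independently of everything before it.

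> **Algorithm 1: Jit-MinUCB**
>
> **Input:** $x_0\in\mathbb X$, $\beta>0$, budget $n$.
>
> For $t=1,\dots,n$:
> 1. Draw a jitter $\xi_t$ and evaluate $f$ at $z_t=x_{t-1}+\xi_t$.
> 2. Set $x_t=\arg\min_{x\in\mathbb X}\ \mu_t(x)+\beta\sigma_t(x)$.

This is MinUCB with the exploration step deleted and the resampling step reduced to one perturbed evaluation.

## 6 Convergence Analysis of Jit-MinUCB

Write $Q=1+\Delta/\beta$ and $C_p=4p^2(1+\sigma^2)$. The number $\delta_0$ below is a truncation error defined in Appendix B.1. It is at most $2\sqrt\ell/n$ for the RBF kernel and $Cn^{-1/3}$ for the Matérn kernel.

**Proposition 2 (Sum of cubes).** *Jit-MinUCB satisfies*
$$\sum_{t=0}^{n-1}\mathbb E\,(\sigma_t(x_t)-\delta_0)_+^3\le2C_pQ .$$

**Proposition 3 (Harnack inequality).** *Suppose $z_i=c_i+\xi_i$, where $c_i$ is any function of the past and $\xi_i$ is a jitter. Let $\kappa^2=11+26\ell/\sigma^2$. For each $t\le n$, with probability at least $1-6/n$,*
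$$\sigma_t(x+v)\le\kappa\,\sigma_t(x)\qquad\text{for all }x\in\mathbb R^d\text{ and }|v|\le r .$$

Together these answer the first question.

**Theorem 1.** *Let $\alpha=\frac23$ for the RBF kernel and $\alpha=\frac{2(\nu-1)}{3\nu}$ for the Matérn kernel. For every $\beta>0$, Jit-MinUCB satisfies*
$$\frac1n\sum_{t=0}^{n-1}\mathbb E\,G(x_t)^2=\tilde O\big(d(d+\beta^2)\,Q^{2/3}\,n^{-\alpha}\big),$$
$$\frac1n\sum_{t=0}^{n-1}\mathbb E\Big[f(x_t)-\min_{\mathbb X\cap B(x_t,r)}f\Big]=\tilde O\big((\sqrt d+\beta)\,Q^{1/3}\,n^{-1/3}\big).$$

The proofs are in Appendices B.1–B.4. By (1), and up to a logarithm of the diameter, the first bound is $\tilde O(d^2n^{-\alpha})$ for $\beta=\sqrt d$. For the value $\beta=3$ used in the experiments of [1], it is $\tilde O(d^{7/3}n^{-\alpha})$.

For the RBF kernel this doubles the exponent of [1, 4] and exceeds the exponent $1/2$ of [5]. For every $\nu>2$ the Matérn exponent exceeds that of [6] with $s=\nu$. At $\nu=5/2$ it is $2/5$, against $1/3$ in [1, 4] and $3/8$ in [6]. The second bound says that the iterates are nearly optimal on a whole ball, which a small gradient alone does not imply.

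## 7 Optimal Local Bayesian Optimization through Minimizing UCB

In this section the kernel is RBF and the problem is unconstrained. Theorem 1 allows for an iterate that keeps drifting and has to learn one neighborhood after another. To prevent this, we first find a ball of radius $r$ that traps a local minimizer.

We write $f$ as a normalized sum of $J$ independent GP samples and add these one at a time, taking a UCB step after each. Whenever the iterate is not trapped, the next summand offers a definite expected gain. The total gain from $K$ summands grows only like $\sqrt K$, up to a logarithm, so the iterate is trapped in most rounds. Choosing $J$ at random makes the last round a typical one.

Given $J$, the algorithm draws independent $\tilde g_1,\dots,\tilde g_J\sim GP(0,k)$ and defines
$$F_j=\sqrt{\frac jJ}\,f+\frac1{\sqrt j}\Big(\sum_{i\le j}\tilde g_i-\frac jJ\sum_{i\le J}\tilde g_i\Big),\qquad1\le j\le J.\tag{3}$$
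Then $F_J=f$, and
$$\operatorname{Cov}(F_i(x),F_j(x'))=\sqrt{i/j}\;k(x,x')\qquad(i\le j).\tag{4}$$
One noisy evaluation of $f$ simulates one of $F_j$ (Appendix A). The UCB of $F_j$ is computed from the joint prior (4) and all simulated observations so far, without conditioning on the $\tilde g_i$.

> **Algorithm 2: Bridge-MinUCB**
>
> **Input:** $x_0$, $\beta$, budget $n$. Put $K=\lceil n^{1/3}\rceil$ and $m=\lfloor n/(2K)\rfloor$.
>
> 1. Draw $J$ uniformly from $\{1,\dots,K\}$.
> 2. For $j=1,\dots,J$: evaluate $F_j$ at $m$ jittered copies of $x_{j-1}$, and let $x_j$ minimize the UCB of $F_j$ over $B(x_{j-1},r)$.
> 3. Evaluate $f$ at $\lfloor n/2\rfloor$ jittered copies of $x_J$. Return the minimizer $\hat x$ of the UCB of $f$ over $B(x_J,r)$.

**Theorem 2.** *Let $0\le\beta\le\sqrt d$. There is an event $E$ with $\mathbb P(E^c)=\tilde O(d\,n^{-1/6})$ on which $B(x_J,r)$ contains a local minimizer of $f$, and*
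$$\mathbb E\big[|\nabla f(\hat x)|^2\,\mathbf 1_E\big]=\tilde O(d^2/n).$$

**Theorem 3.** *The output $\hat x$ of any algorithm that uses at most $n$ evaluations satisfies*
$$\mathbb P\Big(|\nabla f(\hat x)|^2\ge\frac{d^2}{2(d+n/\sigma^2)}\Big)\ge\frac1{12}.$$

Both are proved in Appendix B.5. Theorem 3 is a short variance calculation, closely related to the lower bound on gradient uncertainty in [5, Lemma 17]. The new point is that this cost of estimating one gradient also pays for the whole nonconvex search.

With Markov's inequality, the two theorems answer the second question. For $\epsilon\le1/(2d^2)$, finding a point with $|\nabla f|\le\epsilon$ with probability $0.95$ takes $d^2/\epsilon^2$ evaluations, up to a fixed power of $\log(1/\epsilon)$. In this range no exploration acquisition function can save more than logarithmic factors.

## 8 Conclusion

Minimizing the UCB, together with a random perturbation of each query, gives faster guarantees than those known for gradient-directed exploration. With a warm-up, it is optimal for the RBF kernel at high accuracy.

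These results are theoretical, and we report no experiments. They assume a correct prior and a fixed positive noise level. We have not optimized the logarithms or the threshold $n\gtrsim d^6$ in Theorem 2. We do not know whether Jit-MinUCB attains $\mathrm{poly}(d)/n$ without the warm-up.

## A Additional details of the algorithms

**Local minimization suffices.** The proof of the gradient bound in Theorem 1 uses only that $U_t(x_t)\le U_t(x_{t-1})$ and $-\nabla U_t(x_t)\in N_{\mathbb X}(x_t)$. Any stationary point of $U_t$ reached by descent from $x_{t-1}$ may therefore replace the global minimizer.

**Simulating $F_j$.** Observe $f(z)+\varepsilon$ and multiply it by $\sqrt{j/J}$. Add the second term of (3) at $z$, and add an independent $\mathcal N(0,(1-j/J)\sigma^2)$ variable. The result is $F_j(z)$ plus independent $\mathcal N(0,\sigma^2)$ noise. The $\tilde g_i$ are needed only at the query points, so they can be sampled sequentially by Gaussian conditioning.

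## B Theoretical analysis for Jit-MinUCB and Bridge-MinUCB

Section B.1 gives two difference formulas. Sections B.2 and B.3 prove Propositions 2 and 3. Section B.4 proves Theorem 1 and Proposition 1, and Section B.5 proves Theorems 2 and 3.

### B.1 Difference formulas in the RKHS

For $|j|\le p$ let $a_j=(-1)^j\binom{2p}{p+j}/\binom{2p}p$. Then $a_0=1$, $|a_j|\le1$ and $\sum_j|a_j|=4^p/\binom{2p}p\le2\sqrt p$. The binomial theorem gives
$$\hat a(\theta):=\sum_ja_je^{ij\theta}=\frac{(2\sin(\theta/2))^{2p}}{\binom{2p}p},\qquad0\le\hat a(\theta)\le2\sqrt p\,\min(1,|\theta|^{2p}).$$
With $\eta=r/p$ and $|v|=1$, define
$$R(x,w)=\sum_{|j|\le p}a_j\phi(x+jw),\qquad R'(x,v)=\partial_v\phi(x)+\frac1\eta\sum_{0<|j|\le p}\frac{a_j}j\,\phi(x+j\eta v).$$
Put $\delta_0=\mathbb E_u\|R(x,hu/\sqrt d)\|$ and $\delta_1=\|R'(x,v)\|$. By isotropy, these do not depend on $x$ or $v$.

**Lemma 1.** *For the RBF kernel, $\delta_0,\delta_1\le2\sqrt\ell/n$. For the Matérn kernel, $\delta_0\le Ch^\nu$ and $\delta_1\le Ch^{\nu-1}$.*

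*Proof.* The spectral representation gives
$$\|R(x,w)\|^2=\mathbb E\,\hat a(\omega\cdot w)^2,\qquad\|R'(x,v)\|^2=\mathbb E\Big(\frac1\eta\int_0^{\eta\,\omega\cdot v}\hat a(\theta)\,d\theta\Big)^2 .$$
Since $\eta\le h$, it follows that
$$\delta_0^2\le4p\,\mathbb E\min\big(1,(h|u||\omega_1|/\sqrt d)^{4p}\big),\qquad\delta_1^2\le4p\,\mathbb E\big[\omega_1^2\min(1,|h\omega_1|^{4p})\big].$$
By Jensen's inequality, $\mathbb E(|u|/\sqrt d)^s\le\mathbb E|u_1|^s$ for $s\ge2$.

For the RBF kernel, $\mathbb E\omega_1^{4p}\le(4p)^{2p}$ and $\mathbb E\omega_1^{4p+2}\le(4p+1)^{2p}$. Hence $\delta_0\le2\sqrt p\,(4ph)^{2p}$ and $\delta_1\le2\sqrt p\,((4p+1)h^2)^p$. Both are at most $2\sqrt p\,4^{-p}\le2\sqrt\ell/n$.

For the Matérn kernel, the density of $\omega_1$ is at most $C|w|^{-2\nu-1}$, and $4p>2\nu>2$. A change of variables gives, for all $b>0$,
$$\mathbb E\min(1,|b\omega_1|^{4p})\le Cb^{2\nu},\qquad\mathbb E\big[\omega_1^2\min(1,|b\omega_1|^{4p})\big]\le Cb^{2\nu-2}.$$
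Take $b=h|u|/\sqrt d$ in the first inequality and $b=h$ in the second. ∎

### B.2 The standard deviation at the UCB minimizer

**Lemma 2.** *Fix the first $t$ observations and a point $x$, and put $s=\sigma_t(x)$. If $z_{t+1}=x+\xi$ for a jitter $\xi$, then*
$$\mathbb E_\xi\big[s^2-\sigma_{t+1}^2(x)\big]\ge s^2(s-\delta_0)_+^2/C_p .$$

*Proof.* Since $a_0=1$ and $|a_j|\le1$,
$$s^2=\langle\phi(x),R(x,w)\rangle_t-\sum_{j\ne0}a_jk_t(x,x+jw)\le s\|R(x,w)\|+\sum_{0<|j|\le p}|k_t(x,x+jw)| .$$
Average over the symmetric vector $w=hu/\sqrt d$ to get $s^2\le s\delta_0+2p\,\mathbb E_\xi|k_t(x,x+\xi)|$. Thus
$$\mathbb E_\xi\,k_t(x,x+\xi)^2\ge s^2(s-\delta_0)_+^2/(4p^2).$$
Finally, $s^2-\sigma_{t+1}^2(x)=k_t(x,z_{t+1})^2/(\sigma^2+\sigma_t^2(z_{t+1}))$, and $\sigma_t\le1$. ∎

*Proof of Proposition 2.* Put $s_t=\sigma_t(x_t)$. We have $U_{t+1}(x_{t+1})\le U_{t+1}(x_t)$, and $\mathbb E\mu_{t+1}(x_t)=\mathbb E\mu_t(x_t)$ by the tower property. Also
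$$s_t-\sigma_{t+1}(x_t)\ge\frac{s_t^2-\sigma_{t+1}^2(x_t)}{2s_t}.$$
Lemma 2 therefore gives
$$\mathbb E\,U_{t+1}(x_{t+1})\le\mathbb E\,U_t(x_t)-\frac\beta{2C_p}\,\mathbb E(s_t-\delta_0)_+^3 .$$
Sum over $t<n$, using $U_0\equiv\beta$ and $\mathbb E\,U_n(x_n)\ge\mathbb E\mu_n(x_n)=\mathbb Ef(x_n)\ge-\Delta$. ∎

### B.3 Local regularity of the standard deviation function

In this subsection $z_i=c_i+\xi_i$, as in Proposition 3. Let $P_i=\phi(z_i)\otimes\phi(z_i)$, let $\bar P_i$ be its conditional mean given the past, and put $\bar A_t=\sum_{i\le t}\bar P_i$.

**Lemma 3.** *For each $t\le n$, with probability at least $1-6/n$,*
$$A_t\preceq2\bar A_t+2\ell I\qquad\text{and}\qquad\bar A_t\preceq2A_t+4\ell I .$$

*Proof.* First compress all operators to a fixed subspace of finite dimension $N$. Then $P_i\succeq0$ and $\operatorname{tr}P_i\le1$. On $[0,1]$ we have $e^y\le1+2y$ and $e^{-y}\le1-y/2$. Operator monotonicity of the logarithm gives, conditionally on the past,
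$$\log\mathbb Ee^{P_i}\preceq2\bar P_i,\qquad\log\mathbb Ee^{-P_i}\preceq-\bar P_i/2 .$$

We use the following consequence of Lieb's theorem [13, Corollary 3.3]. For a fixed symmetric matrix $H$ and a random symmetric matrix $X$,
$$\mathbb E\operatorname{tr}e^{H+X}\le\operatorname{tr}e^{H+\log\mathbb Ee^X}.$$
Apply it conditionally at each step, together with monotonicity of the trace exponential. This gives $\mathbb E\operatorname{tr}e^Y\le N$ for both $Y=A_t-2\bar A_t$ and $Y=\bar A_t/2-A_t$.

Let $\psi(y)=e^y-1-y\ge0$. Then $\mathbb E\operatorname{tr}\psi(Y)\le-\mathbb E\operatorname{tr}Y$, which is at most $2n$ in the first case and $n$ in the second. For $y\ge2\ell$ we have $\psi(y)\ge e^y/2\ge n^2/2$. So $\mathbb P(\lambda_{\max}(Y)>2\ell)$ is at most $4/n$ and $2/n$, respectively.

These bounds do not involve $N$. Take increasing subspaces whose union is dense in $\mathcal H$. The failure events increase to the failure event on $\mathcal H$, which proves the lemma. ∎

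*Proof of Proposition 3.* Given $q$, the jitter has law $\mathcal N(0,\rho^2I)$ with $\rho\ge h/\sqrt d$. For $0<|v|\le r$ put $\theta=|v|/\rho\le(8\ell)^{-1/2}$. Under $\mathcal N(v,\rho^2I)$, the log likelihood ratio with respect to $\mathcal N(0,\rho^2I)$ has law $\mathcal N(\theta^2/2,\theta^2)$. It exceeds $1$ with probability at most $e^{-1/(8\theta^2)}\le1/n$. Hence every measurable $\Psi$ with values in $[0,1]$ satisfies
$$\mathbb E\Psi(\xi+v)\le e\,\mathbb E\Psi(\xi)+1/n .$$

For nonzero $g\in\mathcal H$ let $g_v=g(\cdot+v)$, so that $\|g_v\|=\|g\|$. Taking $\Psi=g(c_i+\cdot)^2/\|g\|^2$ and summing over $i$ gives
$$\langle g_v,\bar A_tg_v\rangle\le e\langle g,\bar A_tg\rangle+\|g\|^2 .$$
On the event of Lemma 3 it follows that, for all $g$ and all $|v|\le r$,
$$\langle g_v,A_tg_v\rangle\le2e\langle g,\bar A_tg\rangle+(2+2\ell)\|g\|^2\le11\langle g,A_tg\rangle+26\ell\|g\|^2 .$$
So if $g$ is feasible in (2), then $g_v/\kappa$ is feasible too, and $g(x+v)=g_v(x)\le\kappa\sigma_t(x)$. Take the supremum over $g$. ∎

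Define the local gradient variance
$$\Lambda_t(c)=\sup\{\|\partial_v\phi(x)\|_t^2:\ x\in B(c,r),\ |v|=1\}.$$

**Lemma 4.** *For $t\le n$ and any point $c$, which may depend on the data,*
$$\mathbb E\Lambda_t(c)\le\frac{8p^3\kappa^4}{r^2}\,\mathbb E\sigma_t^2(c)+2\delta_1^2+\frac Cn .$$

*Proof.* Work on the event of Proposition 3. For $x\in B(c,r)$ and $|j|\le p$, two applications of the proposition give $\sigma_t(x+j\eta v)\le\kappa^2\sigma_t(c)$. By the definition of $R'$,
$$\|\partial_v\phi(x)\|_t\le\delta_1+\frac{2\sqrt p}\eta\,\kappa^2\sigma_t(c).$$
Outside this event, use $\Lambda_t\le\mathbb E\omega_1^2$. ∎

### B.4 Convergence proof of Jit-MinUCB

**Lemma 5.** *Suppose that, given the data, $F$ is a GP with $C^1$ paths, mean $\mu$ and standard deviation $s(\cdot)>0$. Let $U=\mu+\beta s$. Suppose all unit directional derivatives of $F$ on $B(c,r)$ have conditional variance at most $\Lambda$, where $c$ and $\Lambda$ are determined by the data.*

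*(i) Every $x\in B(c,r)$ determined by the data satisfies*
$$\mathbb E[|\nabla F(x)-\nabla U(x)|^2\mid\text{data}]\le(d+\beta^2)\Lambda .$$

*(ii) The oscillation $W=\max_{B(c,r)}(F-U)-\min_{B(c,r)}(F-U)$ satisfies*
$$\mathbb E[W\mid\text{data}]\le2r(\sqrt d+\beta)\sqrt\Lambda .$$
*If $x$ minimizes $U$ over a set $S\subset B(c,r)$, then $F(x)\le\inf_SF+W$.*

*Proof.* On the ball, $|\nabla s|^2\le\Lambda$ by Cauchy–Schwarz. The vector $\nabla F-\nabla\mu$ is centered, with second moment at most $d\Lambda$. This gives (i).

The increment of $F-\mu$ between two points $x,y$ of the ball has variance at most $\Lambda|x-y|^2$. This is the increment variance of $\sqrt\Lambda\,Z\cdot(x-c)$ with $Z\sim\mathcal N(0,I_d)$. By the Sudakov–Fernique inequality [18], a centered GP with smaller increment variances has a smaller expected maximum. So each of $\pm(F-\mu)$ has expected maximum at most $r\sqrt{d\Lambda}$. The oscillation of $\beta s$ is at most $2r\beta\sqrt\Lambda$. Finally, $F(x)-F(y)\le U(x)-U(y)+W\le W$ for $y\in S$. ∎

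*Proof of Theorem 1.* Proposition 2, Jensen's inequality and Lemma 1 give
$$\frac1n\sum_{t<n}\mathbb E\sigma_t^2(x_t)\le2\delta_0^2+2\Big(\frac{2C_pQ}n\Big)^{2/3}=\tilde O(Q^{2/3}n^{-2/3}).$$
Lemma 1 also gives $r^2\delta_1^2=\tilde O(n^{-2/3})$. By Lemma 4,
$$\frac1n\sum_{t<n}\mathbb E\Lambda_t(x_t)=\tilde O(r^{-2}Q^{2/3}n^{-2/3}).\tag{5}$$

Since $-\nabla U_t(x_t)\in N_{\mathbb X}(x_t)$, we have $G(x_t)\le|\nabla f(x_t)-\nabla U_t(x_t)|$. The first claim follows from Lemma 5(i) and (5), because
$$r^{-2}n^{-2/3}=8d\ell h^{-2}n^{-2/3}=\tilde O(dn^{-\alpha}).$$
The second follows from Lemma 5(ii) with $S=\mathbb X\cap B(x_t,r)$, Jensen's inequality and (5). ∎

*Proof of Proposition 1.* Suppose the first $t$ evaluations are at $x_0$ and have average $\bar y_t$. With $\lambda=t/(t+\sigma^2)$,
$$U_t(x)=\lambda\bar y_t\,k(x,x_0)+\beta\sqrt{1-\lambda k(x,x_0)^2}.$$
If $\bar y_t<0$, this is strictly decreasing in $k(x,x_0)\in(0,1]$, so $x_0$ is the unique minimizer. The iterate therefore never moves on the event
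$$\{tf(x_0)+\varepsilon_1+\dots+\varepsilon_t<0\text{ for all }t\ge1\}.$$
A Gaussian random walk with negative drift stays negative with positive probability, so this event has probability $c(\sigma)>0$. It is independent of $\nabla f(x_0)$, and $\mathbb E|\nabla f(x_0)|^2=d\,\mathbb E\omega_1^2\ge d$. ∎

### B.5 Optimality of Bridge-MinUCB

The kernel is RBF throughout this subsection.

**Lemma 6.** *If the data consist of evaluations at $b$ jittered copies of a fixed point $c$, where $1\le b\le n$, then $\mathbb E\Lambda_b(c)=\tilde O(d/b)$.*

*Proof.* The sequence $v_t=\mathbb E\sigma_t^2(c)$ is nonincreasing. For all $s\ge0$ we have $s^2(s-\delta_0)_+^2\ge(s^4-16\delta_0^4)/4$. Lemma 2 and Jensen's inequality give
$$v_t-v_{t+1}\ge\frac{v_t^2-16\delta_0^4}{4C_p}.$$
If $v_b>8\delta_0^2$, then $v_t-v_{t+1}\ge v_t^2/(6C_p)$ for every $t<b$, and so $1/v_{t+1}-1/v_t\ge1/(6C_p)$. Hence $v_b\le\max(8\delta_0^2,6C_p/b)$. Now apply Lemmas 4 and 1, with $r^{-2}=\tilde O(d)$. ∎

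*Proof of Theorem 2.*

**Step 1: a process that does not depend on $J$.** Let $g_1,g_2,\dots$ be independent $GP(0,k)$ samples, and put $S_j=g_1+\dots+g_j$ and $F_j=S_j/\sqrt j$. Run the rounds of line 2 of Algorithm 2 on these functions for $j=1,\dots,K+1$. Call this the reference process.

In the actual algorithm, given $J$, the functions
$$\tilde g_i-\frac1J\sum_{l\le J}\tilde g_l+\frac f{\sqrt J},\qquad i\le J,$$
are jointly Gaussian. Each has covariance $k$, and their cross-covariances vanish, so they are independent $GP(0,k)$ samples. Their normalized partial sums are (3). Neither the prior (4) nor the update rule involves $J$. The algorithm thus has the law of the reference process stopped at an independent uniform time $J$, with $f=F_J$, followed by line 3.

**Step 2: the error in one round.** In the reference process, $F_j$ is Gaussian given the observations through round $j$. Gaussian conditional variances depend only on the design, and they decrease when design points are added. So the derivative variances of $F_j$ on $B(x_{j-1},r)$ are at most those computed from the latest batch alone. By stationarity, the latter depend only on the jitters of that batch.

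Let $W_j$ be the oscillation in Lemma 5(ii) for round $j$. Lemmas 5 and 6, with $\beta\le\sqrt d$, give a number $w=\tilde O(rd/\sqrt m)$ such that
$$S_j(x_j)\le\min_{B(x_{j-1},r)}S_j+\sqrt j\,W_j,\qquad\mathbb EW_j\le w.\tag{6}$$

**Step 3: most rounds end in a trap.** Let $y_j$ minimize $S_j$ on the sphere $|y-x_j|=r$, and define
$$\Gamma_j=S_j(y_j)-S_j(x_j),\qquad\tau=\sqrt{2-2e^{-r^2/2}}\ge r/2 .$$
Comparing only the two points $x_j$ and $y_j$,
$$\min_{B(x_j,r)}S_{j+1}\le S_j(x_j)+g_{j+1}(x_j)-\big(g_{j+1}(x_j)-g_{j+1}(y_j)-\Gamma_j\big)_+ .$$
The function $g_{j+1}$ is independent of $(S_j,x_j,y_j)$. Given these, $g_{j+1}(x_j)$ is centered and $g_{j+1}(x_j)-g_{j+1}(y_j)\sim\mathcal N(0,\tau^2)$. A standard normal $Z$ has $\mathbb E(Z-1)_+>0.08$. With (6), this yields for $1\le j\le K$
$$\mathbb ES_{j+1}(x_{j+1})\le\mathbb ES_j(x_j)-0.08\,\tau\,\mathbb P(\Gamma_j\le\tau)+\sqrt{K+1}\,w .$$

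By (6), $\mathbb ES_1(x_1)\le w$. The point $x_{K+1}$ lies in the fixed ball $B(x_0,(K+1)r)$, so (1) gives $\mathbb ES_{K+1}(x_{K+1})\ge-C\sqrt{Kd\ell}$. Summing over $j$ and dividing by $0.08\,\tau K$,
$$\mathbb P(\Gamma_J\le\tau)=\frac1K\sum_{j=1}^K\mathbb P(\Gamma_j\le\tau)=\tilde O\Big(\frac{\sqrt d}{r\sqrt K}+d\sqrt{\frac Km}\Big)=\tilde O(d\,n^{-1/6}).$$

**Step 4: the final batch.** Let $\Lambda$ and $W$ be the quantities of Lemma 5 for $f$ on $B(x_J,r)$ after line 3. The argument of Step 2, applied conditionally on $J$, gives $\mathbb E\Lambda=\tilde O(d/n)$ and $\mathbb EW=\tilde O(rd/\sqrt n)$. Define
$$E=\{\Gamma_J>\tau\}\cap\{W\le\tau/\sqrt K\}.$$
By Markov's inequality, the second event fails with probability $\tilde O(d\sqrt{K/n})$. Hence $\mathbb P(E^c)=\tilde O(dn^{-1/6})$.

On $E$, since $f=S_J/\sqrt J$ and $J\le K$, every $y$ with $|y-x_J|=r$ satisfies
$$f(y)>f(x_J)+\tau/\sqrt K\ge f(x_J)+W\ge f(\hat x).$$
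So both $\hat x$ and the minimizer of $f$ over the ball are interior points. The latter is a local minimizer of $f$, and the gradient of the UCB vanishes at $\hat x$. Lemma 5(i) now gives
$$\mathbb E\big[|\nabla f(\hat x)|^2\mathbf 1_E\big]\le(d+\beta^2)\,\mathbb E\Lambda=\tilde O(d^2/n).\qquad∎$$

*Proof of Theorem 3.* We may assume that exactly $n$ evaluations are made. Condition on the data and on the algorithm's randomness. The vectors $\psi_j=\partial_j\phi(\hat x)$ have unit norm, and
$$\sum_{j=1}^d\langle\psi_j,A_n\psi_j\rangle=\sum_{i=1}^n|z_i-\hat x|^2e^{-|z_i-\hat x|^2}\le n .$$
Two applications of Cauchy–Schwarz give
$$\sum_{j=1}^d\|\psi_j\|_n^2\ge\sum_{j=1}^d\frac1{1+\sigma^{-2}\langle\psi_j,A_n\psi_j\rangle}\ge\frac{d^2}{d+n/\sigma^2}.$$
The vector $Y=\nabla f(\hat x)$ is conditionally Gaussian, and $\mathbb E|Y|^2$ is at least the left side. Any Gaussian variable, centered or not, satisfies $\mathbb EY_j^4\le3(\mathbb EY_j^2)^2$. Hence $\mathbb E|Y|^4\le3(\mathbb E|Y|^2)^2$. The Paley–Zygmund inequality gives $\mathbb P(|Y|^2\ge\frac12\mathbb E|Y|^2)\ge\frac1{12}$. ∎
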